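# The Gram Matrix Formulation of Positive Polynomials Has the Fewest Variables among All Hyperbolic Formulations

Claude

*Autonomous unpublished manuscript*

## Abstract

The cone $\mathcal P_{2n+1}$ of nonnegative univariate polynomials of degree at most $2n$ has dimension $2n+1$, but its Gram matrix formulation has $(n+1)(n+2)/2$ variables. We prove that no exact formulation by finitely many linear matrix inequalities has fewer variables, however large the matrices are. The same holds when arbitrary hyperbolicity cones are allowed. For sums of squares of an $N$-dimensional space of multivariate polynomials the minimum is $N(N+1)/2$. For polynomials of degree at most $d$ that are nonnegative on a closed interval it is $\lfloor (d+2)^2/4\rfloor$. In the univariate cases it follows that no such reformulation removes the degeneracy caused by nonunique Gram matrices. The main tool is an inequality for the dimensions of intersections of spans of faces of a hyperbolicity cone.

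**Keywords.** Positive polynomials, sums of squares, extended formulations, hyperbolicity cones, degeneracy

## Introduction

In this paper we determine how many variables are needed to express polynomial nonnegativity exactly by semidefinite or hyperbolic constraints.

The standard formulation replaces a polynomial by a positive semidefinite Gram matrix [11]. Noyan, Papp, Rudolf and Alizadeh [13] objected that this enlarges the problem and can make it degenerate, and they asked for an easier way. They ruled out one candidate by showing that complementary slackness for $\mathcal P_{2n+1}$ yields only four independent bilinear equations. Their result leaves open another: a better reformulation, with perhaps $O(n)$ variables, over a semidefinite, symmetric or homogeneous cone. Papp and Yıldız [15] later gave an algorithm that avoids reformulation by using a barrier for the dual cone.

The known lower bounds for lifts [6] of these cones concern the *order* of the matrices. Extending an argument of Fawzi [3], Averkov [2] proved that every semidefinite formulation of $\mathcal P_{2n+1}$ has a block of order at least $n+1$, and obtained the corresponding bound for multivariate sums of squares. Saunderson [17] generalized this to cones without long chains of faces, which gives degree bounds for hyperbolic formulations.

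A large block need not have many variables. The dual of $\mathcal P_{2n+1}$ obeys the same bound on the order, yet it is described by a Hankel matrix with $2n+1$ variables. Large matrices can also replace auxiliary variables. For instance, a bound on the sum of the $k$ largest eigenvalues is usually modelled with an auxiliary matrix, but an exterior power expresses it with none. For $\mathcal P_{2n+1}$ with $n\ge2$, a theorem of Nie [12] shows that at least one auxiliary variable is needed. We know of no better earlier bound.

We show that exactly $n(n-1)/2$ auxiliary variables are needed. In fact a single constraint must involve $(n+1)(n+2)/2$ independent linear forms, which implies Averkov's bound. We also find the exact minimum for multivariate sums of squares and for polynomials on an interval. The results hold for all hyperbolicity cones. This class contains the homogeneous cones [8], and according to [14] it is strictly larger than the class of spectrahedral cones.

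The proof moves the span of a face to a nearby complex subspace. Hyperbolicity prevents this subspace and its conjugate from spanning too much. As a result, the dimension of the intersection of $k$ such spans is a strictly convex function of $k$, which forces quadratic growth.

Section 1 introduces hyperbolic formulations, and Section 2 develops the general lower bound. Section 3 recalls the cones of interest. Section 4 contains the main results, first for the real line and sums of squares, then for an interval. Section 5 treats degeneracy, homogeneous cones, Chebyshev systems and the case of equality.

## Notation

Vector spaces are finite-dimensional. The complexification of a real space $V$ is $V_{\mathbb C}$, the derivative in direction $v$ is $\partial_v$, and $\mathcal S^N$ is the space of real symmetric matrices of order $N$. An intersection over an empty index set is the whole space or cone.

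Faces are nonempty. The smallest face of a convex cone $\mathcal K$ containing a point $f$ is
$$\{z\in\mathcal K \mid f-\varepsilon z\in\mathcal K \text{ for some }\varepsilon>0\}.\tag{1}$$
The dual cone is $\mathcal K^*$. For a face $F$ we write
$$\mathcal N(F)=\operatorname{span}\{\ell\in\mathcal K^*\mid \ell=0\text{ on }F\}.$$

## 1 Hyperbolic Formulations

**Definition 1** *A homogeneous polynomial $h$ on $V$ is* hyperbolic *with respect to $e\in V$ if $h(e)>0$ and $\lambda\mapsto h(z+\lambda e)$ has only real roots for every $z\in V$. Its* hyperbolicity cone *is the closure of the component of $\{h\neq0\}$ containing $e$. The* multiplicity *of a point $z\in V_{\mathbb C}$ is the least order of a derivative of $h$ that is nonzero at $z$. A point of multiplicity one is a* simple zero.

Nonnegative orthants, second order cones and positive semidefinite cones are examples, as are products of hyperbolicity cones. We use the following standard facts.

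**Proposition 2 ([4, 16])** *Let $C$ be the hyperbolicity cone of $h$.*

1. *$C$ is convex, $h$ is positive on $\operatorname{int}C$ and zero on $\partial C$, and $h$ is hyperbolic with respect to every point of $\operatorname{int}C$. In particular, $h(z+iy)\ne0$ for $z\in V$ and $y\in\operatorname{int}C$.*
2. *For $e\in\operatorname{int}C$ and $0\le j\le\deg h$, the polynomial $h_j=\partial_e^jh$ is hyperbolic with respect to $e$. Its cone is $C_j=\{z\mid h_i(z)\ge0\text{ for all }i\ge j\}\supseteq C$.*
3. *For $z\in V$ and every $e\in\operatorname{int}C$, the order of vanishing of $h(z+\lambda e)$ at $\lambda=0$ is the multiplicity of $z$.*
4. *Every face of $C$ is exposed.*

The next two lemmas are also known, see [10] and [1] respectively. We include the short proofs.

**Lemma 3** *The intersection of a hyperbolicity cone $C$ with a subspace $U$ is a hyperbolicity cone in its own span. In particular, so is every face of $C$.*

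**Proof.** We may assume that $C\cap U$ spans $U$. The least multiplicity $m$ on $U$ is then attained at some $f\in C\cap U$. Since $h_0,\dots,h_{m-1}$ vanish on $U$, we have $C\cap U=C_m\cap U$. Since $h_m(f)\ne0$, we have $f\in\operatorname{int}C_m$. Thus $h_m|_U$ is hyperbolic with respect to $f$, with cone $C\cap U$. ∎

**Lemma 4** *Let $f\in C$ have multiplicity $m$, and put $H(v)=\lim_{\varepsilon\to0}\varepsilon^{-m}h(f+\varepsilon v)$. Then $H$ is hyperbolic, and its cone $C^f$ satisfies $C\subseteq C^f=C^f+\mathbb Rf$. If $v\in\operatorname{int}C^f$, then $f+\varepsilon v\in\operatorname{int}C$ for all small $\varepsilon>0$.*

**Proof.** By Proposition 2, $H$ is positive on $\operatorname{int}C$. By Hurwitz's theorem it is hyperbolic with respect to any $e\in\operatorname{int}C$. Homogeneity of $h$ gives $H(v+\lambda f)=H(v)$. If $v\in\operatorname{int}C^f$, then $H$ is positive on the segment $[e,v]$. For small $\varepsilon>0$ the segment $f+\varepsilon[e,v]$ therefore contains no zero of $h$, and one of its endpoints is in $\operatorname{int}C$. ∎

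At a simple zero, $C^f$ is the half-space $\{v\mid\partial_vh(f)\ge0\}$.

**Definition 5** *A* formulation *of a convex cone $\mathcal K$ is a representation*
$$\mathcal K=\pi(S),\qquad S=\{z\in V\mid A_jz\in\mathcal K_j,\ j=1,\dots,r\},\tag{2}$$
*with linear maps $\pi,A_j$ and convex cones $\mathcal K_j$. It has $\dim V$ variables. It is* hyperbolic *if every $\mathcal K_j$ is a hyperbolicity cone. The* lifting dimension *$\operatorname{ld}(\mathcal K)$ is the least number of variables in a hyperbolic formulation, or $\infty$ if there is none.*

In a hyperbolic formulation, $S$ is isomorphic to a section of $V\times\mathcal K_1\times\dots\times\mathcal K_r$. By Lemma 3, $\operatorname{ld}(\mathcal K)$ is therefore the least dimension of a hyperbolicity cone that maps linearly onto $\mathcal K$. In particular, eliminating linear equations cannot bring the count below $\operatorname{ld}(\mathcal K)$.

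**Remark 6** If $\mathcal K$ is closed, allowing affine maps in (2) does not lower $\operatorname{ld}(\mathcal K)$. To see this, homogenize with a variable $z_0\ge0$. This gives a hyperbolicity cone $C$ of dimension at most $\dim V+1$ and a linear map of $C$ onto $\mathcal K$. Some $f\in C$ with $z_0=1$ is mapped to $0$. By Lemma 4 the cone $C^f$ also maps onto $\mathcal K$, and so does its section $z_0=0$, whose dimension is at most $\dim V$.

## 2 An approach for bounding the number of variables

Our obstruction is an ordered version of the neighborliness condition of [2, 17].

**Definition 7** *An infinite sequence $F_1,F_2,\dots$ of faces of a convex cone is* $N$-separated *if*
$$F_{i_1}\cap\dots\cap F_{i_k}\not\subseteq F_j\qquad\text{whenever } 0\le k<N \text{ and } i_1<\dots<i_k<j.$$

Subsequences inherit this property. The first step is the Ramsey argument of Averkov and Saunderson, adapted to this definition.

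**Lemma 8** *If the cone $\mathcal K$ in (2) has an $N$-separated sequence of faces, then so does one of the cones $S_j=\mathcal K_j\cap\operatorname{range}A_j$.*

**Proof.** The faces $G_i=S\cap\pi^{-1}(F_i)$ of $S$ are $N$-separated. Choose $z_i$ in the relative interior of $G_i$, and let $G_{ij}$ be the smallest face of $S_j$ containing $A_jz_i$. By (1), a point $z\in S$ lies in $G_i$ if and only if $A_jz\in G_{ij}$ for every $j$.

Hence each tuple $i_1<\dots<i_N$ can be colored with an index $j$ for which
$$G_{i_1j}\cap\dots\cap G_{i_{N-1}j}\not\subseteq G_{i_Nj}.$$
Ramsey's theorem gives an infinite monochromatic subsequence. Discard its first $N-1$ terms. The condition then holds for shorter tuples too, since they can be padded with discarded indices. ∎

The next lemma is where hyperbolicity enters. A model case is the space of complex symmetric matrices $G$ with $Ga=0$, where $a$ is a nearly real vector. The real parts of these matrices satisfy $\bar a^\top(\operatorname{Re}G)a=0$, so they nearly lie in a supporting hyperplane of the semidefinite cone. The lemma obtains such a conclusion without matrices.

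**Lemma 9** *Let $C$ be the hyperbolicity cone of $h$, and let $f\in C$ have multiplicity $m\ge1$. Let $M_\nu\subseteq V_{\mathbb C}$ be complex subspaces all of whose points have multiplicity at least $m$, with $\operatorname{dist}(f,M_\nu)\to0$. Suppose that $y_\nu\in\operatorname{Re}M_\nu$ and $y_\nu\to y$. Then $\ell(y)=0$ for every $\ell\in C^*$ with $\ell(f)=0$.*

**Proof.** Fix $e\in\operatorname{int}C$, put $g=\partial_e^{m-1}h$, and let $C'$ be the cone of $g$. The polynomial $g$ vanishes on $M_\nu$. The real subspace $\operatorname{Re}M_\nu$ is also the set of imaginary parts of points of $M_\nu$. By Proposition 2(1), it is disjoint from $\operatorname{int}C'$.

For real $\lambda$, the point $f+\lambda y$ is a limit of points of these subspaces. The line $f+\mathbb Ry$ therefore misses $\operatorname{int}C'$. But $f\in C'$ is a simple zero of $g$, so Lemma 4, applied to $g$, forces $\partial_yg(f)=0$.

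We have shown that $\partial_y\partial_e^{m-1}h(f)=0$ for every $e\in\operatorname{int}C$. For the polynomial $H$ of Lemma 4 this says that $\partial_yH$ vanishes on an open set, and hence identically. Thus $H(e+\lambda y)=H(e)>0$ for all $\lambda$, and the line $e+\mathbb Ry$ lies in $\operatorname{int}C^f$. By Lemma 4, $\ell(e+\lambda y)\ge0$ for all real $\lambda$. Hence $\ell(y)=0$. ∎

We now turn this into an inequality between dimensions.

**Proposition 10** *Let $F_1,F_2,\dots$ be proper faces of a hyperbolicity cone $C\subseteq V$, and let $k_0\ge0$. For a finite index set $T$ put $E_T=\bigcap_{i\in T}\operatorname{span}F_i$. After passing to a subsequence, there are integers $\dim V=\delta_0\ge\delta_1\ge\dots\ge0$ with the following property. For every $T$ with $k=|T|\le k_0$ and every $j$, we have $\dim E_T=\delta_k$ and*
$$\delta_k-2\delta_{k+1}+\delta_{k+2}\ \ge\ \dim\big(\mathcal N(F_j)|_{E_T}\big).\tag{3}$$

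**Proof.** *Step 1: the subsequence.* Let $L_i$ be the complex span of $F_i$. We may assume that all $L_i$ have the same dimension and the same least multiplicity $m$. Since the faces are proper, $m\ge1$.

Among all subsequences of $(L_i)$, choose one whose Zariski closure $Z$ in the complex Grassmannian is minimal. Every proper closed subset of $Z$ then contains only finitely many terms. Consequently $Z$ is irreducible, and we may assume that every $L_i$ is a smooth point of $Z$. The variety $Z$ is invariant under conjugation. All points of all members of $Z$ have multiplicity at least $m$, since this is a Zariski closed condition.

Let $\delta_k$ be the least dimension of an intersection of $k$ members of $Z$. Let $U_k\subseteq Z^k$ consist of the tuples all of whose subtuples attain these least dimensions. This set is Zariski open and nonempty. Call a $k$-tuple *good* if it extends to a member of $U_{k+2}$. The good tuples also form a nonempty Zariski open set.

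Every nonempty Zariski open subset of $Z^k$ contains an increasing tuple from any given subsequence. Indeed, by induction its projection to $Z^{k-1}$ contains one, and the fiber over that tuple contains all but finitely many terms. So no subsequence has only bad $k$-tuples. By Ramsey's theorem we may assume that all tuples of at most $k_0$ distinct indices are good. In particular, $\dim E_T=\delta_{|T|}$ for $|T|\le k_0$.

*Step 2: conjugate pairs.* Fix $T$ and $j$. The pairs $(M,M')$ that complete $(L_i)_{i\in T}$ to a member of $U_{k+2}$ form a nonempty Zariski open set $O\subseteq Z\times Z$. We claim that there are $M_\nu\to L_j$ in $Z$ with $(M_\nu,\overline{M_\nu})\in O$.

Take a holomorphic chart $\varphi$ of $Z$ with $\varphi(0)=L_j$. Then $\varphi^*(v)=\overline{\varphi(\bar v)}$ is another such chart. In the coordinates $(\varphi(u),\varphi^*(v))$, the complement of $O$ lies in the zero set of a nonzero convergent power series $\Phi(u,v)$. The function $\Phi(u,\bar u)$ cannot vanish on a neighborhood of $0$, because its derivatives in $u$ and $\bar u$ recover the coefficients of $\Phi$. This proves the claim.

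*Step 3: counting.* Let $E$ be the complexification of $E_T$. The space
$$(E\cap M_\nu)+(E\cap\overline{M_\nu})$$
has dimension $2\delta_{k+1}-\delta_{k+2}$ and is invariant under conjugation. Its real points form a real subspace $Q_\nu\subseteq E_T\cap\operatorname{Re}M_\nu$ of that dimension. A subsequence of the $Q_\nu$ converges to a subspace $Q\subseteq E_T$ of the same dimension.

Since $F_j$ is Zariski dense in $L_j$, it contains a point $f$ of multiplicity $m$. Lemma 9 shows that $\mathcal N(F_j)$ vanishes on $Q$. Hence
$$2\delta_{k+1}-\delta_{k+2}=\dim Q\le\delta_k-\dim\big(\mathcal N(F_j)|_{E_T}\big).\qquad∎$$

**Theorem 11** *Let $\mathcal K$ have an $N$-separated sequence of faces. Consider a formulation (2) in which each $\mathcal K_j$ is a hyperbolicity cone or has dimension less than $N$. Then some $\mathcal K_j$ is a hyperbolicity cone with*
$$\operatorname{rank}A_j\ge N(N+1)/2.$$
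*In particular, $\operatorname{ld}(\mathcal K)\ge N(N+1)/2$.*

**Proof.** By Lemma 8, some $S_j$ has an $N$-separated sequence $(F_i)$. The chain
$$S_j\supsetneq F_1\supsetneq F_1\cap F_2\supsetneq\dots\supsetneq F_1\cap\dots\cap F_N$$
shows that $\dim S_j\ge N$. So $\mathcal K_j$ is a hyperbolicity cone, and by Lemma 3 so is $S_j$ in its span.

Apply Proposition 10 to $S_j$ with $k_0=N$. For $k<N$ take $T=\{1,\dots,k\}$. Some point of $F_1\cap\dots\cap F_k$ is outside $F_{k+1}$, so a functional exposing $F_{k+1}$ is nonzero on $E_T$. The left side of (3) is thus at least $1$ for $0\le k<N$. Since $\delta_N\ge\delta_{N+1}$, it follows that
$$\delta_k-\delta_{k+1}\ge N-k\qquad(0\le k<N).\tag{4}$$
Summing gives $\operatorname{rank}A_j\ge\dim S_j=\delta_0\ge N(N+1)/2$. ∎

## 3 Positive Polynomials and Sums of Squares

**Definition 12** *For a closed interval or half-line $J$, let $\mathcal P^J_{d+1}$ be the cone of polynomials of degree at most $d$ that are nonnegative on $J$. For a finite-dimensional space $W$ of real functions, let $\Sigma(W)$ be the cone of sums of squares of members of $W$.*

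**Proposition 13 ([9, 11])**

1. *If the vector $\mathbf c$ lists a basis of $W$ and $N=\dim W$, then $\Sigma(W)$ is the image of $\mathcal S^N_+$ under the Gram map $G\mapsto\mathbf c^\top G\mathbf c$.*
2. *$\mathcal P_{2n+1}=\Sigma(\mathbb R[x]_{\le n})$.*
3. *$\mathcal P^{[0,\infty)}_{d+1}=\Sigma(\mathbb R[x]_{\le\lfloor d/2\rfloor})+x\,\Sigma(\mathbb R[x]_{\le\lfloor (d-1)/2\rfloor})$, and this cone is linearly isomorphic to $\mathcal P^{[a,b]}_{d+1}$ for all $a<b$.*

The two Gram matrices in part 3 have $\lfloor(d+2)^2/4\rfloor$ variables in total. For lower bounds we use faces defined by prescribed zeros.

**Lemma 14** *Let $\mathcal K$ be a convex cone of nonnegative functions on a set $X$, and let $\mathcal F\subseteq\mathcal K$. Suppose that every set of fewer than $N$ points lies in the zero set of a member of $\mathcal F$, and that finitely many such zero sets never cover $X$. Then $\mathcal K$ has an $N$-separated sequence of faces.*

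**Proof.** Choose points $t_1,t_2,\dots$ inductively. For each set of fewer than $N$ points among $t_1,\dots,t_{j-1}$, take a member of $\mathcal F$ vanishing on it. Choose $t_j$ outside the zero sets of these finitely many functions. The faces $F_i=\{p\in\mathcal K\mid p(t_i)=0\}$ are then $N$-separated. ∎

## 4 Main Results

### 4.1 Sums of squares and polynomials over the real line

**Theorem 15** *Let $W$ be an $N$-dimensional space of real functions on a set $X$, such that no finite product of nonzero members of $W$ vanishes identically. Then*
$$\operatorname{ld}(\Sigma(W))=N(N+1)/2.$$
*Moreover, the conclusion of Theorem 11 holds for every finite-dimensional convex cone of nonnegative functions on $X$ that contains $\Sigma(W)$.*

**Proof.** Apply Lemma 14 with $\mathcal F=\{q^2\mid q\in W,\ q\ne0\}$, and then Theorem 11. The Gram formulation attains the bound. ∎

The hypothesis holds for every space of multivariate polynomials on a set with nonempty interior. It also holds for every space of analytic functions on a connected manifold.

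**Corollary 16** *For every $n\ge0$, $\operatorname{ld}(\mathcal P_{2n+1})=(n+1)(n+2)/2$.*

A real symmetric matrix inequality of order $k$ involves at most $k(k+1)/2$ independent linear forms, so Theorem 15 recovers Averkov's bound $k\ge N$. For $N\ge4$ it also shows that adding three-dimensional exponential or power cone constraints saves no variables.

### 4.2 Polynomials over a closed interval

On an interval, Theorem 15 accounts for only one of the two Gram matrices. We now show that all variables of both are needed.

**Theorem 17** *For every $d\ge0$ and $a<b$,*
$$\operatorname{ld}\big(\mathcal P^{[a,b]}_{d+1}\big)=\operatorname{ld}\big(\mathcal P^{[0,\infty)}_{d+1}\big)=\big\lfloor(d+2)^2/4\big\rfloor.$$

We need the right side of (3) to be at least two. The idea is that if the relevant faces had only one normal direction, point evaluations would keep a constant sign on the cone beyond the end of the interval. We begin with some properties of simple zeros. The first claim of part 3 below is a form of Renegar's curvature theorem [16].

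For a simple zero $w\in V_{\mathbb C}$ of a polynomial $g$, let $\Lambda(w)\subseteq V_{\mathbb C}$ be the kernel of the bilinear form $\nabla^2g(w)$ restricted to the hyperplane $\ker\nabla g(w)$.

**Lemma 18** *Let $g$ be hyperbolic with cone $C'$, let $w$ be a real simple zero of $g$, and put $F=C'\cap\ker\nabla g(w)$.*

1. *Either $\nabla g(w)$ or $-\nabla g(w)$ belongs to $C'^*$.*
2. *$F\subseteq\Lambda(w)$.*
3. *If $w\in C'$, then $F$ spans $\Lambda(w)$, and every $\ell\in C'^*$ with $\ell(w)=0$ is a multiple of $\nabla g(w)$.*

**Proof.** By Proposition 2(3), the functional $\nabla g(w)$ has no zero on $\operatorname{int}C'$. This proves part 1.

Fix $e\in\operatorname{int}C'$ and $z\in F$. By part 1, the function $\partial_zg/\partial_eg$ is nonnegative near $w$ on the smooth real hypersurface $g=0$. It vanishes at $w$, so its tangential derivatives vanish there. This proves part 2.

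Let $w\in C'$, and let $y\in\Lambda(w)$ be real. For $\varepsilon>0$, hyperbolicity with respect to $w+\varepsilon e$ gives
$$\phi(s):=g(w+\varepsilon e+sy)=\phi(0)\prod_i(1+\mu_is),\qquad\mu_i\in\mathbb R.$$
As $\varepsilon\to0$ we have $\phi(0)\sim\varepsilon\,\partial_eg(w)$, while $\phi'(0)$ and $\phi''(0)$ are $O(\varepsilon)$. Therefore
$$\sum_i\mu_i^2=\Big(\frac{\phi'(0)}{\phi(0)}\Big)^2-\frac{\phi''(0)}{\phi(0)}$$
stays bounded. So there is a fixed $\rho>0$ such that $\phi$ has no zero in $[-\rho,\rho]$ for small $\varepsilon$. Hence $w+\varepsilon e\pm\rho y\in C'$. In the limit $w\pm\rho y\in F$, and so $y\in\operatorname{span}F$.

Finally, Lemma 4 gives $\ell(v)\ge0$ whenever $\partial_vg(w)>0$. This proves the last claim. ∎

**Lemma 19** *Let $C\subseteq V$ be a hyperbolicity cone, and let $\ell_t\in V^*$ depend polynomially on $t$. Suppose that for all $t$ in an infinite set $I\subseteq\mathbb R$ we have $0\ne\ell_t\in C^*$, and that the face $F_t=C\cap\ker\ell_t$ satisfies $\mathcal N(F_t)=\mathbb R\ell_t$. Then $\ell_s\in C^*\cup(-C^*)$ for every real $s$.*

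**Proof.** *Step 1: reduction to simple zeros.* Choose $f_t$ in the relative interior of $F_t$. Shrinking $I$, assume that all $f_t$ have the same multiplicity $m\ge1$. Let $g=\partial_e^{m-1}h$, with cone $C'\supseteq C$.

Each $f_t$ is a simple zero of $g$ with $\partial_eg(f_t)>0$, so $\nabla g(f_t)\in C'^*\subseteq C^*$. This functional vanishes at $f_t$ by Euler's identity, and hence on $F_t$. It is therefore a positive multiple of $\ell_t$. By Lemma 18, the complex span $L_t$ of $C'\cap\ker\ell_t$ equals $\Lambda(f_t)$. Shrinking $I$ again, assume that all $L_t$ have the same dimension $\kappa$.

*Step 2: an algebraic curve.* The map $t\mapsto\operatorname{span}(C'\cap\ker\ell_t)$ is semialgebraic, so the Zariski closure of its graph has dimension one. After shrinking $I$, the pairs $(t,L_t)$ with $t\in I$ lie on one irreducible curve
$$Y\subseteq\mathbb C\times\operatorname{Gr}(\kappa,V_{\mathbb C}).$$
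They are Zariski dense in $Y$, so $Y$ is invariant under conjugation.

For $t\in I$, Lemma 18(3) shows that $g=0$ and $\nabla g\wedge\ell_t=0$ on $C'\cap\ker\ell_t$, and hence on $L_t$. By density,
$$g=0\quad\text{and}\quad\nabla g\wedge\ell_s=0\quad\text{on }L,\qquad\text{for all }(s,L)\in Y.\tag{5}$$

Let $B$ be the set of zeros $w$ of $g$ that are not simple or have $\dim\Lambda(w)>\kappa$. At a simple zero, $\dim\Lambda(w)$ is the corank of the Hessian bordered by the gradient. Thus $B$ is Zariski closed. The set
$$Y_0=\{(s,L)\in Y\mid\ell_s\ne0,\ L\not\subseteq B\}$$
is Zariski open and contains the pairs $(t,L_t)$, so it is cofinite in $Y$.

*Step 3: real points.* Let $(s,L)\in Y_0$ be real. Then $L$ contains a real point $w\notin B$. By (5), $\nabla g(w)$ is a nonzero multiple of $\ell_s$. Differentiating (5) along $L$ gives $L\subseteq\Lambda(w)$, and hence $L=\Lambda(w)$. Lemma 18 now has two consequences:

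- $\ell_s\in C'^*\cup(-C'^*)\subseteq C^*\cup(-C^*)$;
- if $s\in I$, then $L_s\subseteq L$, and so $L=L_s$.

*Step 4: parity.* All but finitely many fibers of the projection $Y\to\mathbb C$ lie in $Y_0$ and have the same finite cardinality. Conjugation permutes the fiber over a real number. By Step 3, such a fiber over a point of $I$ has exactly one real member. The common cardinality is therefore odd. So for all but finitely many real $s$ there is a real point $(s,L)\in Y_0$, and $\ell_s\in C^*\cup(-C^*)$. This set is closed, so the conclusion holds for every real $s$. ∎

**Proof of Theorem 17.** By Proposition 13 it suffices to prove the lower bound for $\mathcal K=\mathcal P^{[0,\infty)}_{d+1}$. For $d\le1$ the bound equals $\dim\mathcal K$. Let $d\ge2$, and put $n=\lfloor d/2\rfloor$ and $n'=\lfloor(d-1)/2\rfloor$. Write $q_T(x)=\prod_{t\in T}(x-t)$. For $I\subseteq(0,\infty)$ define
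$$\mathcal E(I)=\{q_T^2\mid T\subseteq I,\ |T|=n\}\cup\{xq_T^2\mid T\subseteq I,\ |T|=n'\}.$$

Consider all hyperbolicity cones $C\subseteq V$ that admit a linear map $\pi$ and a countably infinite set $I$ with
$$\mathcal E(I)\subseteq\pi(C)\subseteq\mathcal K.$$
Choose one with $\dim V$ minimal, so that $\dim V\le\operatorname{ld}(\mathcal K)$. For each $p\in\mathcal E(I)$ fix $z_p\in C$ with $\pi z_p=p$. Minimality and Lemma 3 imply that
$$\operatorname{span}\{z_p\mid p\in\mathcal E(I')\}=V\qquad\text{for every infinite }I'\subseteq I.\tag{6}$$

Put $\ell_t(z)=(\pi z)(t)$. The faces $F_t=C\cap\ker\ell_t$, $t\in I$, are proper. Shrink $I$ so that Proposition 10 applies to them with $k_0=n+1$.

We claim that there are $t\in I$ and $T\subseteq I\setminus\{t\}$ with $|T|=n-1$ such that
$$\dim\big(\mathcal N(F_t)|_{E_T}\big)\ge2.\tag{7}$$
Suppose not, and fix $t\in I$ and $\ell\in\mathcal N(F_t)$. For each such $T$ the functional $\ell_t$ is nonzero on $E_T$, so $\ell=c_T\ell_t$ on $E_T$ for some scalar $c_T$. If $T$ and $T'$ differ by an exchange of one element, the chosen lift of $q_{T\cup T'}^2$ lies in $E_T\cap E_{T'}$, and $\ell_t$ is positive there. Hence $c_T=c_{T'}$, and $c_T$ does not depend on $T$.

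Every $z_p$ with $p\in\mathcal E(I\setminus\{t\})$ lies in one of these spaces $E_T$. By (6), $\ell$ is a multiple of $\ell_t$ on all of $V$. Thus $\mathcal N(F_t)=\mathbb R\ell_t$ for every $t\in I$, and Lemma 19 shows that $\ell_{-1}$ does not change sign on $C$. But at $x=-1$ the polynomials $q_T^2$ are positive and the polynomials $xq_T^2$ are negative. This contradiction proves (7).

Passing to a subset of $T$ enlarges $E_T$. So (3) and (7) give
$$\delta_k-2\delta_{k+1}+\delta_{k+2}\ge2\qquad(0\le k\le n-1).$$

Now let $|T|=n$ and $t\in I\setminus T$. Every polynomial in $\pi(E_{T\cup\{t\}})$ has $n+1$ double zeros, and is therefore zero. On the other hand, $\pi(E_T)$ contains $q_T^2$, and also $xq_T^2$ when $d$ is odd. Hence $\delta_n-\delta_{n+1}\ge d+1-2n$.

It follows that $\delta_k-\delta_{k+1}\ge d+1-2k$ for $0\le k\le n$. Summing,
$$\dim V\ge(n+1)(d+1-n)=\big\lfloor(d+2)^2/4\big\rfloor.\qquad∎$$

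## 5 Further consequences

### 5.1 Degeneracy

The second objection raised in [13] also applies to every hyperbolic formulation.

**Corollary 20** *Let $\mathcal K=\pi(S)$ be a hyperbolic formulation, let $0\ne p\in\mathcal K$, and put $S_p=\{z\in S\mid\pi z=p\}$. Count roots with multiplicity.*

1. *If $\mathcal K=\mathcal P_{2n+1}$ and $p$ has $2\nu$ nonreal roots, then $\dim S_p\ge\nu(\nu-1)/2$.*
2. *If $\mathcal K=\mathcal P^{[a,b]}_{d+1}$ and $p$ has $d-\mu$ roots in $[a,b]$, then $\dim S_p\ge\lfloor\mu^2/4\rfloor$.*

**Proof.** Let $F$ be the smallest face containing $p$. Dividing out the roots of $p$ in $\mathbb R$, respectively in $[a,b]$, identifies $F$ with $\mathcal P_{2\nu+1}$, respectively $\mathcal P^{[a,b]}_{\mu+1}$.

The face $G=S\cap\pi^{-1}(F)$ is a hyperbolicity cone that maps onto $F$, so $\dim G\ge\operatorname{ld}(F)$. Its relative interior maps onto that of $F$, which contains $p$. Therefore
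$$\dim S_p=\dim G-\dim F\ge\operatorname{ld}(F)-\dim F.$$
Now apply Corollary 16 and Theorem 17. ∎

For example, let $p_0$ have degree $2n$ and a unique global minimizer, at which $p_0''>0$. The problem $\max\{\gamma\mid p_0-\gamma\in\mathcal P_{2n+1}\}$ has a unique solution. After the cone is replaced by any hyperbolic formulation, the optimal set has dimension at least $(n-1)(n-2)/2$.

### 5.2 Symmetric and homogeneous cones

A proper cone is homogeneous if its automorphisms act transitively on its interior. Such cones include the symmetric cones. They are bilinear in the sense of [13], since the bilinearity rank is the dimension of the automorphism group [7].

**Corollary 21** *Let $\mathcal K$ be a proper cone. If $\mathcal K$ or $\mathcal K^*$ is a linear image of a linear section of a homogeneous cone $\mathcal H$, then $\dim\mathcal H\ge\operatorname{ld}(\mathcal K)$. In particular, $\dim\mathcal H\ge(n+1)(n+2)/2$ both for $\mathcal P_{2n+1}$ and for its dual, the closed moment cone.*

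**Proof.** Homogeneous cones are hyperbolicity cones [8], which settles the first case.

Suppose that $\mathcal K^*=\pi(\mathcal H\cap L)$. Faces of homogeneous cones are homogeneous [5], so we may assume that $L$ meets $\operatorname{int}\mathcal H$. By conic duality, $p\in\mathcal K$ if and only if $p\circ\pi$ agrees on $L$ with some $s\in\mathcal H^*$. Since $\pi(L)$ is the whole dual space, $s$ determines $p$ linearly. Thus $\mathcal K$ is a linear image of a section of $\mathcal H^*$, which is homogeneous [18]. ∎

### 5.3 Chebyshev systems

**Corollary 22** *Let $\mathcal K$ be the cone of nonnegative functions in the span of a Chebyshev system of $d+1$ continuous functions on $[a,b]$, and put $N=\lfloor d/2\rfloor+1$. Then $\operatorname{ld}(\mathcal K)\ge N(N+1)/2$.*

**Proof.** Any set of at most $\lfloor d/2\rfloor$ points of $(a,b)$ lies in the zero set of a nonzero member of $\mathcal K$ [9, Chapter I]. Each such member has at most $d$ zeros. Apply Lemma 14 on $X=(a,b)$, and then Theorem 11. ∎

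This applies in particular to Müntz polynomials on an interval $[a,b]$ with $a>0$, for any distinct exponents.

### 5.4 The case of equality

In a smallest formulation of $\mathcal P_{2n+1}$, the squares of real-rooted polynomials are represented by their rank one Gram matrices, up to a change of coordinates.

**Theorem 23** *Let $n\ge1$, and let $C\subseteq V$ be a hyperbolicity cone with $\dim V=(n+1)(n+2)/2$ and $\pi(C)=\mathcal P_{2n+1}$. There is a linear isomorphism $\Psi:\mathcal S^{n+1}\to V$ such that $\pi\Psi$ is the Gram map, and $\Psi(\mathbf q\mathbf q^\top)\in C$ for the coefficient vector $\mathbf q$ of every real-rooted polynomial of degree $n$.*

**Proof.** The face $F_t=\{z\in C\mid(\pi z)(t)=0\}$ maps onto $(x-t)^2\mathcal P_{2n-1}$, so $\dim F_t\ge n(n+1)/2$. Any sequence of distinct points gives an $(n+1)$-separated sequence of such faces. By (4) with $k=0$, equality holds for all but finitely many $t$.

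Repeat this argument inside $F_t$. We find that $F_{t_1}\cap\dots\cap F_{t_{n-1}}$ has dimension three for almost all tuples $(t_1,\dots,t_{n-1})$. (The exceptional set is semialgebraic, so Fubini's theorem applies.) The image of this face also has dimension three, so $\pi$ is injective on its span. For such a tuple and every $t_n$, the polynomial $\prod_{i=1}^n(x-t_i)^2$ has a unique lift $z(t_1,\dots,t_n)\in C$, and this lift is quadratic in $t_n$.

The function $z$ is symmetric, so it is quadratic along almost every line parallel to a coordinate axis. Choose three interpolation nodes in each coordinate and interpolate one coordinate at a time. For almost every choice of nodes, this shows that $z$ agrees almost everywhere with a polynomial of degree at most two in each variable. That polynomial is symmetric, so it has total degree at most two in the elementary symmetric functions. Thus $z=\Psi(\mathbf q\mathbf q^\top)$ almost everywhere, where $q=\prod_i(x-t_i)$ and $\Psi$ is linear.

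These matrices span $\mathcal S^{n+1}$, so $\pi\Psi$ is the Gram map. The inclusion $\Psi(\mathbf q\mathbf q^\top)\in C$ extends to all real-rooted $q$ of degree $n$ by closedness and scaling. Finally, Lemma 14 and Theorem 11 apply to $\pi(C\cap\operatorname{range}\Psi)$. They give $\operatorname{rank}\Psi\ge\dim V$, so $\Psi$ is an isomorphism. ∎

## 6 Conclusion

Among exact hyperbolic formulations, the classical descriptions of positive polynomials on the line and on an interval have the fewest variables. Their quadratic size and their degeneracy cannot be removed by using more or larger semidefinite constraints. The closed moment cone needs no auxiliary variable, so duality can raise the lifting dimension from $2n+1$ to $(n+1)(n+2)/2$.

These are bounds on exact formulations. They do not limit approximate formulations, or algorithms such as [15] that work with the cones directly. It remains open to determine the lifting dimension for polynomials nonnegative on a union of intervals, and for multivariate weighted sums of squares. In the latter case Theorem 15 accounts for only one of the Gram matrices.
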